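# A Short Proof of Convergence for Over-parameterized PAC-Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian learning trains the means and standard deviations of a network's random weights. The main theorem of Huang et al. (2022) says that, for a wide two-layer ReLU network, the training error decays like $e^{-\lambda_0t}$, where $\lambda_0$ is the least eigenvalue of the limiting tangent kernel. Their proof controls two kernels at initialization and then bounds the drift of each. We replace these four estimates with one variance computation for a matrix that does not depend on time. The rate is unchanged, and the dependence of the width on the failure probability improves from $\delta^{-3}$ to $\delta^{-1}$. The result concerns the dynamics that their lemmas analyze, in which the reparameterization noise is drawn once. We show that the statement is false if the noise is averaged out, and we prove a corrected version for the mean predictor.

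## 1 Introduction

A probabilistic neural network carries a distribution over its weights, and this distribution can be trained by gradient methods on a PAC-Bayesian bound. The objective is not convex, so convergence needs an explanation. Huang et al. (2022) give one in their main theorem, Theorem 4.4, which concerns the empirical risk term of the objective. With $n$ samples, initialization scales $\hat\sigma,\sigma_0$, and width

$$m=\Omega\Big(\frac{n^6}{\lambda_0^4\,\delta^3\,(\sigma_0^2+\hat\sigma^2)}\Big),\tag{1}$$

it states that, with probability at least $1-\delta$, the training error at time $t$ is at most $e^{-\lambda_0t}$ times its initial value.

Their argument follows Du et al. (2019) and shows that the tangent kernels stay near their limit throughout training. We ask two questions.

**Q1:** Can convergence be proved without estimating how the kernel changes?

**Q2:** For which notion of training error does the rate $\lambda_0$ hold?

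For Q1, observe that the rate of decrease of the loss is a sum of nonnegative terms, one per neuron. We keep only the neurons that start far from every ReLU kink. Their terms form a fixed quadratic form in the residual, and the remaining neurons can only help. Our contributions are as follows.

- We prove the theorem with the same rate and a weaker width condition. The proof needs no bound on kernel drift, no estimate of the kernel of the standard deviations, and no exponential tail inequality.
- The source uses one symbol for three different losses. We prove the theorem for the loss that obeys its kernel equation, and give a counterexample for the other two.
- For the loss of the mean predictor, we prove convergence with the appropriate kernel. The rate is again $\lambda_0$ when the noise is small.

## 2 Related Work

**PAC-Bayesian Learning.** We work with the February 2022 version of Huang et al. A later version treats deep networks (Huang et al., 2023). Clerico et al. (2021) and Clerico and Guedj (2023) describe the mean of a shallow stochastic network as a deterministic network with a smoothed activation. Section 4.2 uses that description.

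**Neural Tangent Kernel.** The kernel is due to Jacot et al. (2018). Li and Liang (2018) observed that most activation patterns survive training. The simplest earlier proof of the rate $\lambda_0$ for ReLU networks that we know is that of Du et al. (2019, Theorem 3.2), for deterministic weights. It combines concentration at initialization, a drift bound, and an exit-time argument. We keep their exit-time argument and their use of Gaussian anti-concentration.

Song and Yang (2019) and Oymak and Soltanolkotabi (2020) obtain better dependence on $n$ than ours through finer perturbation estimates. The formal proof of Zhu (2026), for smooth activations, also uses concentration and drift. Nguyen (2021) simplifies the analysis by dropping positive semidefinite blocks of the kernel, as we do. His argument needs a trained output layer and gives a rate governed by a different kernel.

**Stable Neurons.** Razborov (2022) bounds kernels restricted to subsets of neurons, for random data. The closest construction to ours is that of Yeganegi et al. (2026, Theorem 16 and Appendix B). They truncate the kernel to neurons with a margin on every input and apply the matrix Chernoff inequality. They then derive an optimality certificate from steps that move only those neurons.

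The truncated kernel is therefore not new. We use it along a flow in which all neurons move, where it replaces both the initialization lemma and the drift lemma. We also choose the margin so that it absorbs the training of the standard deviations.

## 3 Preliminary

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $\succeq$ for the positive semidefinite order. The activation is $\phi(z)=\max(z,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. As in the source's proofs, the inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors and the labels $Y=(y_i)$ are bounded, say $|y_i|\le B$.

### 3.2 The Probabilistic Network

The network is

$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,\phi(w_r^\top x),\qquad w_r=\mu_r+\sigma_r\odot\epsilon_r .$$

The uniform signs $v_r$, the noise vectors $\epsilon_r\sim\mathcal N(0,I_d)$ and the initial means $\mu_r(0)\sim\mathcal N(0,\hat\sigma^2I_d)$ are independent. Every entry of $\sigma_r(0)$ equals $\sigma_0>0$. Thus $w_r(0)\sim\mathcal N(0,s^2I_d)$, where $s^2=\sigma_0^2+\hat\sigma^2$. Only $\mu_r$ and $\sigma_r$ are trained.

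### 3.3 The Training Error

Put $u=f(X)-Y\in\mathbb R^n$ and $\hat f=\mathbb E_\epsilon f$. Three losses occur in the source:

$$L=\tfrac12\|u\|^2,\qquad L^{\rm mean}=\tfrac12\|\hat f(X)-Y\|^2,\qquad L^{\rm Gibbs}=\mathbb E_\epsilon L .$$

Its training error $\widehat R_S(Q,t)$ is defined as a Gibbs risk and is evaluated as $L^{\rm mean}$ in its Lemma B.3. However, its kernels and its equation for the outputs are those of $L$. Its lemmas set $w_r(t)=\mu_r(t)+\sigma_r(t)\odot\epsilon_r(0)$, and its Remark 4.6 includes the noise in the probability.

We follow those lemmas and draw the noise once, as part of the initialization. Section 4.2 shows that the theorem fails for the other two losses.

The gradient flow of $L$ is

$$\dot\mu_r=-g_r,\qquad \dot\sigma_r=-\epsilon_r\odot g_r,\qquad g_r=\frac{v_r}{\sqrt m}\sum_{i=1}^n u_i\,a_{ir}\,x_i .\tag{2}$$

The gate $a_{ir}$ equals $1$ if $w_r^\top x_i>0$ and $0$ if $w_r^\top x_i<0$. At the kink it may take any value in $[0,1]$. A *solution* is a locally absolutely continuous path that satisfies (2) almost everywhere. Our bound holds for every solution, so the convention at the kink does not matter.

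### 3.4 Tangent Kernels

Let $H_r(t)$ be the Gram matrix of $a_{1r}x_1,\dots,a_{nr}x_n$. Then $H_r\succeq0$ and $\|H_r\|\le\|H_r\|_F\le n$. The kernel of the means is $\Theta^\mu=\frac1m\sum_rH_r$. The limiting kernel is $\Theta^\infty=\mathbb EH_r(0)$, with entries

$$\Theta^\infty_{ij}=x_i^\top x_j\;\mathbb P\big(w_r(0)^\top x_i\ge0,\ w_r(0)^\top x_j\ge0\big).$$

Set $D_r=I+\operatorname{diag}(\epsilon_r\odot\epsilon_r)\succeq I$, which is constant in time. By (2), $\dot w_r=D_r\dot\mu_r$ and $\|g_r\|^2=u^\top H_ru/m$. Hence

$$w_r(t)-w_r(0)=D_r\big(\mu_r(t)-\mu_r(0)\big),\qquad \|\dot\mu_r\|\le\sqrt{n/m}\,\|u\| .\tag{3}$$

The chain rule (Lemma A.2) gives, almost everywhere,

$$-\dot L=\sum_r g_r^\top D_rg_r\ \ge\ \frac1m\sum_r u^\top H_r(t)\,u .\tag{4}$$

It also gives the source's equation $\dot u=-(\Theta^\mu+\Theta^\sigma)u$, where $\Theta^\sigma$ is the kernel of the standard deviations. We will need only (3) and (4).

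## 4 Theoretical Results

### 4.1 Optimization analysis

**Assumption 4.1.** $\lambda_0=\lambda_{\min}(\Theta^\infty)>0$.

The diagonal entries of $\Theta^\infty$ equal $1/2$, so $\lambda_0\le1/2$.

**Theorem 4.2 (Linear convergence).** *Let $\delta\in(0,1)$ and*

$$m\ \ge\ 11000\,(B^2+s^2)\,\frac{n^6}{\lambda_0^4\,\delta\,s^2}.$$

*With probability at least $1-\delta$ over the initialization, every solution of (2) satisfies*

$$L(t)\le e^{-\lambda_0t}L(0)\qquad\text{for all }t\ge0 .$$

Condition (1) implies this width condition, because the source absorbs $B^2+s^2$ into its constant when it bounds the initial loss. Some such dependence on $s$ is necessary. Without it, (1) would allow $m=1$ for large $s$, and a single neuron is inactive on a single input with probability $1/2$.

The proof rests on one definition and three lemmas, which are proved in Appendix B.

**Definition 4.3 (Stable kernel).** Let $R=\lambda_0s/(52n^2)$. Neuron $r$ is *stable* if $|w_r(0)^\top x_i|>R\,\|D_rx_i\|$ for every $i$. Put

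$$G=\frac1m\sum_{r\text{ stable}}H_r(0).$$

The first lemma shows that few neurons are left out.

**Lemma 4.4 (Margin).** *For every unit vector $x$ and every $\rho>0$,*

$$\mathbb P\big(|w_r(0)^\top x|\le\rho s\,\|D_rx\|\big)\le13\rho .$$

Stability depends only on the neuron's own initialization, so $G$ is an average of independent matrices.

**Lemma 4.5 (Initialization).** *With probability at least $1-16n^2/(m\lambda_0^2)$, we have $G\succeq\frac{\lambda_0}2I$.*

The last lemma is deterministic.

**Lemma 4.6 (Training).** *If $G\succeq\frac{\lambda_0}2I$ and $\frac2{\lambda_0}\sqrt{n/m}\,\|u(0)\|<R$, then $L(t)\le e^{-\lambda_0t}L(0)$ for all $t\ge0$.*

**Remark 4.7.** If the standard deviations are held fixed, the proof applies with $D_r=I$, and Lemma 4.4 is immediate. This gives Theorem 3.2 of Du et al. (2019), with $\delta^{-1}$ in place of $\delta^{-3}$.

### 4.2 Averaging over the noise

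Lemma B.3 of the source applies relations of the form (3) and (4) to the residual $\hat f(X)-Y$. If that step were valid, our proof would cover $L^{\rm mean}$ as well. But averaging smooths the gates and changes the kernel, and the conclusion can then fail at every width.

**Proposition 4.8 (Counterexample).** *There are four unit inputs in $\mathbb R^2$, with labels $\pm1$ and $\lambda_0=1/2$, for which the following holds. Take $\sigma_0=10^{-2}$, $\hat\sigma=10^{-4}$ and any $m$. Let $F$ be $L^{\rm mean}$ or $L^{\rm Gibbs}$. With probability at least $0.98$, the gradient flow of $F$ satisfies $F(t)>e^{-\lambda_0t}F(0)$ for all sufficiently small $t>0$.*

For the mean predictor, the limiting kernel of the means is

$$\bar\Theta^\infty_{ij}=x_i^\top x_j\;\mathbb E\big[\Phi(\mu_r(0)^\top x_i/\sigma_0)\,\Phi(\mu_r(0)^\top x_j/\sigma_0)\big].$$

With this kernel, the usual argument for smooth activations repairs the statement.

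**Theorem 4.9 (Mean predictor).** *Suppose that $\lambda>0$, $\bar\Theta^\infty\succeq\frac34\lambda I$, and*

$$m\ge2200\,(B^2+s^2)\,\frac{n^4}{\lambda^4\,\delta\,\sigma_0^2}.$$

*With probability at least $1-\delta$, along the gradient flow of $L^{\rm mean}$ and for all $t\ge0$,*

$$L^{\rm mean}(t)\le e^{-\lambda t}L^{\rm mean}(0),\qquad L^{\rm Gibbs}(t)\le e^{-\lambda t}L^{\rm Gibbs}(0)+n\sigma_0^2 .$$

*If $\sigma_0\le\lambda_0s/n$, the kernel hypothesis holds with $\lambda=\lambda_0$.*

Both results are proved in Appendix C. Neither is used in the proof of Theorem 4.2.

## 5 Discussion

The table lists the high-probability estimates in each proof. All three proofs also use Gaussian anti-concentration and an exit-time argument.

| Estimate | Huang et al. | Du et al. (no noise) | Theorem 4.2 |
|---|---|---|---|
| Kernel at initialization | two (Hoeffding, sub-exponential) | one (Hoeffding) | one (variance) |
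| Kernel drift over a neighborhood | two | one | none |
| Initial loss | one | one | one |

Removing the drift estimate also explains the gain in $\delta$. That estimate forces the radius $R$ in the other two proofs to be proportional to $\delta$, whereas our $R$ does not depend on $\delta$.

We have not addressed the source's subsequent results on the KL term and on generalization.

## A Preliminary Lemmas

**Lemma A.1.** *If $M$ is the average of $m$ i.i.d. matrices of Frobenius norm at most $n$, then $\mathbb P(\|M-\mathbb EM\|>c)\le n^2/(mc^2)$ for every $c>0$.*

*Proof.* Independence gives $\mathbb E\|M-\mathbb EM\|_F^2\le n^2/m$. Apply Markov's inequality. ∎

**Lemma A.2.** *If $z(t)$ is absolutely continuous, then $\frac d{dt}\phi(z)=a\dot z$ almost everywhere, whatever value the gate $a$ takes at $z=0$.*

*Proof.* Both $z$ and $\phi(z)$ are differentiable almost everywhere. At such a time with $z=0$, both derivatives vanish, since otherwise $\phi(z)$ would have a corner. For $z\ne0$ the formula is the ordinary chain rule. ∎

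## B Proofs of Section 4.1

**Proof of Lemma 4.4.** Drop the index $r$ and let $\zeta=w(0)^\top x/s\sim\mathcal N(0,1)$. The Gaussian vector $\epsilon'=\epsilon-(\sigma_0/s)\zeta x$ is uncorrelated with $\zeta$, hence independent of it. Its coordinates have variance at most $1$. Since $\epsilon_k^2\le2\zeta^2+2\epsilon_k'^2$,

$$\|Dx\|\le2\zeta^2+h,\qquad h=1+2\Big(\sum_kx_k^2\,\epsilon_k'^4\Big)^{1/2},\qquad \mathbb Eh\le1+2\sqrt3<\tfrac92 .$$

If $|\zeta|\le\rho(2\zeta^2+h)$, then $|\zeta|\ge1/(4\rho)$ or $|\zeta|\le2\rho h$. The first event has probability at most $4\rho$, by Markov's inequality. The second has probability at most $2\rho\,\mathbb Eh\le9\rho$, because $h$ is independent of $\zeta$ and $\varphi\le1/2$. ∎

**Proof of Lemma 4.5.** By Lemma 4.4 and a union bound over the inputs, a neuron is unstable with probability at most $13nR/s=\lambda_0/(4n)$. Since $H_1(0)\preceq nI$,

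$$\mathbb EG=\Theta^\infty-\mathbb E\big[H_1(0)\,\mathbb I\{1\text{ is unstable}\}\big]\succeq\tfrac34\lambda_0I .$$

Apply Lemma A.1 with $c=\lambda_0/4$. ∎

**Proof of Lemma 4.6.** Let $T\in(0,\infty]$ be the first time at which some $\|\mu_r(t)-\mu_r(0)\|$ equals $R$. For $t<T$ and stable $r$, (3) gives

$$|(w_r(t)-w_r(0))^\top x_i|\le R\,\|D_rx_i\|<|w_r(0)^\top x_i|\qquad\text{for all }i .$$

So no gate of this neuron has changed, and $H_r(t)=H_r(0)$. Keeping only the stable terms in (4),

$$-\dot L\ge u^\top Gu\ge\lambda_0L .$$

Therefore $L(t)\le e^{-\lambda_0t}L(0)$ on $[0,T)$. If $T$ were finite, (3) would give, for every $r$,

$$\|\mu_r(T)-\mu_r(0)\|\le\sqrt{\frac nm}\int_0^Te^{-\lambda_0t/2}\|u(0)\|\,dt\le\frac2{\lambda_0}\sqrt{\frac nm}\,\|u(0)\|<R .$$

This contradicts the definition of $T$, so $T=\infty$. ∎

**Proof of Theorem 4.2.** The signs $v_r$ are independent and centered, so

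$$\mathbb E\|u(0)\|^2=\|Y\|^2+ns^2/2\le n(B^2+s^2).\tag{5}$$

By Lemma 4.5 and Markov's inequality, the hypotheses of Lemma 4.6 fail with probability at most

$$\frac{16n^2}{m\lambda_0^2}+\frac{4n^2(B^2+s^2)}{m\lambda_0^2R^2}\le(16+4\cdot52^2)\,\frac{n^6(B^2+s^2)}{m\lambda_0^4s^2}\le\delta .\qquad∎$$

## C Proofs of Section 4.2

Put $\tau_{ir}=\|\sigma_r\odot x_i\|$ and $z_{ir}=\mu_r^\top x_i/\tau_{ir}$. Then $\mathbb E_\epsilon\phi(w_r^\top x_i)=\tau_{ir}\big(z_{ir}\Phi(z_{ir})+\varphi(z_{ir})\big)$, which gives

$$\nabla_{\mu_r}\hat f(x_i)=\frac{v_r}{\sqrt m}\Phi(z_{ir})\,x_i,\qquad \nabla_{\sigma_r}\hat f(x_i)=\frac{v_r}{\sqrt m}\varphi(z_{ir})\,\frac{\sigma_r\odot x_i\odot x_i}{\tau_{ir}} .\tag{6}$$

Independence of the noise across neurons gives

$$L^{\rm Gibbs}=L^{\rm mean}+\frac1{2m}\sum_{i,r}\operatorname{Var}_\epsilon\phi(w_r^\top x_i).\tag{7}$$

Both losses are smooth wherever all $\tau_{ir}>0$. At initialization, $\tau_{ir}=\sigma_0$.

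**Proof of Proposition 4.8.** Let $p=(1,1)/\sqrt2$ and $q=(1,-1)/\sqrt2$. Take the inputs $p,-p,q,-q$ and the labels $Y=(1,1,-1,-1)$. Distinct inputs are orthogonal or opposite, so $\Theta^\infty=I/2$. All quantities below are evaluated at time $0$.

Let $J$ be the Jacobian of $f(X)$ with respect to $(\mu,\sigma)$, and let $\bar J=\mathbb E_\epsilon J$. Then

$$\nabla L^{\rm mean}=\bar J^\top\hat f(X)-\bar J^\top Y,\qquad \nabla L^{\rm Gibbs}=\mathbb E_\epsilon[J^\top f(X)]-\bar J^\top Y .$$

We have $\mathbb E_\epsilon\|J\|_F^2\le2n=8$ and $\mathbb E\|f(X)\|^2=2s^2$. For either loss, the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\|\nabla F\|^2\le32s^2+2\,\mathbb E\|\bar J^\top Y\|^2 .$$

Write $\alpha=\mu_r^\top p/\sigma_0$ and $\beta=\mu_r^\top q/\sigma_0$. By (6), the block of $\bar J^\top Y$ for neuron $r$ is

$$\frac{v_r}{\sqrt m}\Big((2\Phi(\alpha)-1)\,p-(2\Phi(\beta)-1)\,q,\ \ (\varphi(\alpha)-\varphi(\beta))\,(1,1)\Big).$$

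Since $\varphi\le1/\sqrt{2\pi}$ and $|\varphi'|\le1/4$, its squared norm is at most $(\frac2\pi+\frac14)(\alpha^2+\beta^2)/m\le(\alpha^2+\beta^2)/m$. Hence

$$\mathbb E\|\nabla F\|^2\le32s^2+4\hat\sigma^2/\sigma_0^2<0.004 .$$

Also $\mathbb E\|\hat f(X)\|^2\le2s^2<0.001$. By Markov's inequality, with probability at least $0.98$ we have both $\|\nabla F\|^2<1/4$ and $\|\hat f(X)\|<1$. As $\|Y\|=2$, the second bound and (7) give $F\ge L^{\rm mean}>1/2$. On this event,

$$\frac d{dt}\Big|_{t=0}e^{\lambda_0t}F(t)=\tfrac12F-\|\nabla F\|^2>0 .\qquad∎$$

**Proof of Theorem 4.9.** The diagonal entries of $\bar\Theta^\infty$ are at most $1/2$, so $\lambda<1$. Put $\theta_r=(\mu_r,\sigma_r)$, $\bar u=\hat f(X)-Y$, $\bar R=\lambda\sigma_0/(16n)$, and

$$\bar\Theta_{ij}(t)=\frac{x_i^\top x_j}m\sum_r\Phi(z_{ir})\Phi(z_{jr}).$$

By Jensen's inequality, the bound (5) also holds for $\bar u(0)$. Lemma A.1 and Markov's inequality therefore give

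$$\bar\Theta(0)\succeq\tfrac58\lambda I,\qquad \tfrac2\lambda\sqrt{2n/m}\,\|\bar u(0)\|<\bar R,\tag{8}$$

except with probability at most

$$\frac{64n^2}{m\lambda^2}+\frac{2048\,n^4(B^2+s^2)}{m\lambda^4\sigma_0^2}\le\delta .$$

Assume (8), and let $T$ be the first time at which some $\theta_r$ is at distance $\bar R$ from $\theta_r(0)$. Within that distance, $|\tau_{ir}-\sigma_0|\le\sigma_0/16$ and

$$\|\nabla_{\theta_r}\Phi(z_{ir})\|\le\frac{\varphi(z_{ir})\sqrt{1+z_{ir}^2}}{\tau_{ir}}\le\frac{\varphi(0)}{\tau_{ir}}\le\frac1{\sigma_0}.$$

For $t<T$, it follows that $\|\bar\Theta(t)-\bar\Theta(0)\|\le2n\bar R/\sigma_0=\lambda/8$, and so

$$-\dot L^{\rm mean}\ge\bar u^\top\bar\Theta(t)\,\bar u\ge\lambda L^{\rm mean}.$$

By (6), $\|\dot\theta_r\|\le\sqrt{2n/m}\,\|\bar u\|$. Integrating as in Lemma 4.6 and using (8) shows that $T=\infty$. This proves the first bound. The second follows from (7), because $\phi$ is $1$-Lipschitz and hence $\operatorname{Var}_\epsilon\phi(w_r^\top x_i)\le\tau_{ir}^2\le2\sigma_0^2$.

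Finally, $\Theta^\infty-\bar\Theta^\infty$ is the Gram matrix in $L^2$ of the random vectors $\big(\mathbb I\{w_r^\top x_i\ge0\}-\Phi(z_{ir})\big)x_i$ at time $0$. It is thus positive semidefinite, and its norm is at most its trace.

Its $i$-th diagonal entry is $\mathbb P(w^\top x_i\ge0>w'^\top x_i)$, where $w$ and $w'$ share the mean $\mu_r(0)$ and have independent noise. These two projections are centered Gaussians with correlation $1-c^2$, where $c=\sigma_0/s$. By convexity of $\arcsin$ on $[0,1]$, the entry satisfies

$$\frac{\arccos(1-c^2)}{2\pi}=\frac{\arcsin(c/\sqrt2)}{\pi}\le\frac c4 .$$

Hence $\bar\Theta^\infty\succeq\big(\lambda_0-\frac{n\sigma_0}{4s}\big)I$, which is at least $\frac34\lambda_0I$ when $\sigma_0\le\lambda_0s/n$. ∎
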